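# Sampler Memory and the Exact Stability Edge of Momentum SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether momentum SGD stays at a minimum depends on the order of its minibatches as well as on their law. We determine this dependence at finite step size, in any dimension and for non-commuting Hessians. For every reversible Markov sampler with nonnegative spectrum, including iid and persistent sampling, mean-square stability of heavy ball is equivalent to positivity of one explicit quadratic form. For every reversible sampler, a rational function of the transition matrix gives a stable step size, which is exact for pools with orthogonal Hessians. If each batch is kept with probability $\lambda$, the exact worst-case threshold for step size times curvature is
$$
\frac{2(1-\beta)(1-\beta\lambda)(1-\beta^2\lambda)}{1-3\beta(1-\beta)\lambda-\beta^3\lambda^2}.
$$
This curve joins the iid value $2(1-\beta)$ to the full-batch value $2(1+\beta)$, and it dips below both exactly when $\beta>1/2$. Below the curve, mean exit times from near an interpolating minimum are infinite. Above it, high-dimensional least squares exits at an explicit rate. One pool can therefore have a finite mean exit time at moderate persistence and an infinite one under both iid sampling and long persistence. Reshuffling and deterministic echo counts are not covered.

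## 1 Introduction

At practical step sizes, an optimizer can leave a minimum because the minimum is unstable for it. For SGD with iid batches and no momentum, the exact mean-square threshold is known (Mulayoff and Michaeli, 2024). With momentum, Andreyev et al. (2026) give the iid threshold in one dimension and to leading order in general. Data echoing and Markov-chain SGD use dependent batches, whose memory interacts with that of the momentum buffer. We ask where the stability edge lies when both memories are present.

The question comes from the experiments of Li (2026). In networks with momentum $0.9$, reusing each minibatch two to four times on average gave the earliest exits, while fifty reuses gave later exits than iid sampling. The speed-up was not seen at momentum $0$ or $0.5$. Li found that it was neither the small-step switching limit nor an instability of individual batches, and left its cause open. We solve the stability problem for a class of samplers that includes these, and obtain such an interior minimum as a consequence.

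- **An exact criterion.** One quadratic form decides stability for every pool and every reversible sampler with nonnegative spectrum (Section 3).
- **A step-size law.** Return probabilities of the sampler enter with the weights $\beta^n(2\beta^n-1)$. The resulting threshold holds for all reversible samplers and is attained for each of them (Section 4).
- **A critical momentum.** Persistence can lower the worst-case threshold exactly when $\beta>1/2$. The least stable reversible sampler is then a persistent one, with an explicit echo count (Section 4).
- **Exit times.** The same curve separates infinite from finite mean exit times in high-dimensional least squares (Section 5).

## 2 Setting

Let $\mathcal S$ be a finite set of minibatches with $C^2$ losses $f_s$. The sampler $S_0,S_1,\dots$ is an irreducible Markov chain on $\mathcal S$ with transition matrix $P$ and stationary law $\pi$. Unless stated otherwise it is *reversible*: $\pi_sP_{ss'}=\pi_{s'}P_{s's}$. With $\Pi_{ss'}=\pi_{s'}$, the main examples are:

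- *iid*: $P=\Pi$;
- *persistent*: $P=(1-p)I+p\Pi$, with mean echo count $1/p$ and eigenvalues $1$ and $1-p$;
- *random walks* on an undirected graph of batches, whose spectrum is nonnegative if the walk is lazy.

Let $x_n\in\mathbb R^d$ be the displacement from a point $w_*$ at which every $\nabla f_s$ vanishes. For $h>0$ and $0\le\beta<1$, heavy ball is
$$
u_{n+1}=\beta u_n-\nabla f_{S_n}(w_*+x_n),\qquad x_{n+1}=x_n+hu_{n+1},
$$
and its exit time is $\tau=\inf\{n\ge1:\|x_n\|\ge R\}$. Put $H_s=\nabla^2f_s(w_*)$, $\bar H=\sum_s\pi_sH_s$ and $x_{-1}=x_0-hu_0$. The linearization is
$$
x_{n+1}=T_{S_n}x_n-\beta x_{n-1},\qquad T_s=(1+\beta)I-hH_s. \tag{1}
$$
The flat directions $\mathcal K=\bigcap_s\ker H_s$ decouple, so we always restrict (1) to $\mathcal K^\perp$. We call (1) *stable* if $\mathbb E\|x_n\|^2$ decays exponentially for every $x_0,x_{-1},S_0$.

A *family* $X=(X_s)_{s\in\mathcal S}$ consists of one square matrix per sampler state. We write
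$$
\langle X,Y\rangle=\sum_s\pi_s\operatorname{tr}(X_s^\top Y_s),\qquad X_\pm=\tfrac12(X\pm X^\top).
$$
Products such as $TX$ are taken state by state. Functions of $P$ act on the state index, as in $(PX)_s=\sum_{s'}P_{ss'}X_{s'}$. They are self-adjoint and commute with $X\mapsto X_\pm$.

## 3 One quadratic form decides stability

Define
$$
r(\lambda)=\frac{1-\beta\lambda}{1+\beta\lambda},
$$
and let $P^\dagger$ be the inverse of $P$ on its range.

**Theorem 1 (Exact stability criterion).** *Suppose $P$ has no negative eigenvalue, and let the $H_s$ be arbitrary symmetric matrices. Then (1) is stable if and only if*
$$
\big\langle (TX)_+,\,r(P)(TX)_+\big\rangle-\big\langle (TX)_-,\,r(P)^{-1}(TX)_-\big\rangle
<\big\langle X,(P^\dagger-\beta^2P)X\big\rangle \tag{2}
$$
*for every nonzero symmetric family $X$ in the range of $P$.*

*Proof idea.* With momentum, the second-moment operator is not self-adjoint. In its fixed-point equation, however, the lagged moments can be eliminated, and reversibility makes the remaining equation self-adjoint. Two deformations then connect definiteness with stability. Shrinking $T$ to zero proves sufficiency, and shrinking $P$ to zero proves necessity (Appendix A).

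Since $(TX)_-=-\frac h2(HX-XH)$, the second term of (2) measures non-commutativity. It always has the stabilizing sign.

**The iid case.** For $P=\Pi$ the family $X$ is constant. Condition (2) becomes
$$
h\Big[\sum_s\pi_s\operatorname{tr}(H_sXH_sX)-\frac{2\beta}{1+\beta}\|(\bar HX)_+\|_F^2-\frac{2\beta}{1-\beta}\|(\bar HX)_-\|_F^2\Big]<2(1-\beta)\operatorname{tr}(X\bar HX).
$$
At $\beta=0$ this is the threshold of Mulayoff and Michaeli (2024). At $d=1$ it is the formula of Andreyev et al. (2026).

## 4 Return probabilities and the step-size threshold

Now assume $H_s\succeq0$, as at an interpolating minimum. The sampler then enters a simpler test through the function
$$
m(\lambda)=\frac4{1-\beta^2\lambda}-\frac2{1-\beta\lambda}-1=1+2\sum_{n\ge1}\beta^n(2\beta^n-1)\lambda^n,
$$
which is positive on $[-1,1]$. Let $\kappa_P$ be the largest eigenvalue of the matrix with blocks
$$
m(P)_{ss'}\,H_s^{1/2}H_{s'}^{1/2},\qquad s,s'\in\mathcal S.
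$$
This matrix is self-adjoint on $L^2(\pi;\mathbb R^d)$. For $H_s=\phi_s\phi_s^\top$, the number $\kappa_P$ is the top eigenvalue of the entrywise product of $m(P)$ with the Gram matrix of the $\phi_s$.

**Theorem 2 (Sampler-weighted sharpness).** *Let $P$ be any reversible sampler, with negative eigenvalues allowed.*

*(a) If $h\kappa_P<2(1-\beta)$, then (1) is stable.*

*(b) If $H_sH_{s'}=0$ for all $s\ne s'$, this condition is also necessary, and*
$$
\kappa_P=\max_s\|H_s\|\Big[1+2\sum_{n\ge1}\beta^n(2\beta^n-1)\,\mathbb P(S_n=s\mid S_0=s)\Big].
$$

*Proof idea.* The hypothesis makes a certain quadratic form nonnegative. We evaluate it on two families built from a fixed point of the second-moment operator. A positive combination of the two values is at most minus a sum of squares, so the fixed point vanishes (Appendix B).

In (b), a return of the same batch after $n$ updates destabilizes exactly when $\beta^n>1/2$. Returns within the half-life of the momentum buffer lower the threshold, and later returns raise it.

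**The worst case over pools.** Put
$$
a_\beta(\lambda)=\frac{2(1-\beta)}{m(\lambda)}=\frac{2(1-\beta)(1-\beta\lambda)(1-\beta^2\lambda)}{1-3\beta(1-\beta)\lambda-\beta^3\lambda^2}.
$$
Then $a_\beta(0)=2(1-\beta)$ and $a_\beta(1)=2(1+\beta)$.

**Corollary 3 (Critical momentum).** *Consider all pools, in all dimensions, with $0\preceq H_s\preceq LI$.*

*(a) If $hL<a_\beta(\lambda)$ for every eigenvalue $\lambda$ of $P$, then (1) is stable. For persistent sampling this condition is $hL<a_\beta(1-p)$, and no larger constant is valid for all pools.*

*(b) If $\beta\le1/2$, then $a_\beta(1-p)$ is nondecreasing in the echo count $1/p$.*

*(c) If $\beta>1/2$, it first decreases and then increases. It lies below the iid value exactly when $1<1/p<\beta^2/(1-\beta)^2$. Its minimizer and minimum are*
$$
1-p=\lambda_*=\frac{\sqrt{2\beta}-1}{\beta(\sqrt{2\beta}-\beta)},\qquad
a_*=\frac{2(1-\beta)^2}{3(1+\beta)-4\sqrt{2\beta}}.
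$$
*Moreover, $a_*$ is the exact worst-case threshold over all reversible samplers.*

For $\beta=0.9$ the thresholds are as follows.

| Mean echo count $1/p$ | 1 | 2 | 4 | 7.1 | 20 | 50 | 81 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Threshold for $hL$ | 0.200 | 0.096 | 0.066 | 0.060 | 0.078 | 0.138 | 0.200 | 3.8 |

**Reversibility is needed.** A cyclic order can be unstable for any $hL>2(1-\beta)^2/(1+\beta)$, which is about $0.011$ at $\beta=0.9$ (Appendix B.5).

## 5 Exit times and the interior minimum

Stability confines the nonlinear process, including near a manifold of minimizers. This follows from a standard Lyapunov perturbation argument.

**Proposition 4 (Infinite mean in the stable regime).** *Suppose (1) is stable. Suppose also that all $\nabla f_s$ vanish on a $C^1$ manifold through $w_*$ with tangent space $\mathcal K$, which is automatic if $\mathcal K=\{0\}$. For every $R>0$ there is a constant $C$ with*
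$$
\mathbb P(\tau<\infty)\le C\big(\|x_0\|^2+\|u_0\|^2\big).
$$
*In particular, $\mathbb E\tau=\infty$ for all sufficiently small initial states.*

Mean-square instability alone does not force an exit, since rare paths can dominate a moment. For isotropic least squares in high dimension, exit does occur above the curve $a_\beta$. Consider the pool
$$
f_e(x)=\tfrac L2(e^\top x)^2,\qquad e\in\{\pm d^{-1/2}\}^d, \tag{3}
$$
with $w_*=0$, batch size one and a uniform initial batch.

**Theorem 5 (Mean exit time above the threshold).** *Fix $0<\beta<1$, $0<p\le1$ and $a=hL$ with $a_\beta(1-p)<a<2(1+\beta)$. Put $\lambda=1-p$, $\eta=a/(1-\beta)$ and*
$$
\Delta=\frac{(1-\beta^2\lambda)\,\eta\,\big(\eta\,m(\lambda)-2\big)}{p(1-\beta^2\lambda)+\lambda a(2+2\beta-a)}>0.
$$
*For all sufficiently large $d$, persistent sampling on (3) with $u_0=0$ has a finite mean exit time whenever $0<\|x_0\|<R$. As $d\to\infty$,*
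$$
\mathbb E\tau=(1+o(1))\,\frac{2d}{p\Delta}\,\log\frac R{\|x_0\|}+O(d\log d),
$$
*uniformly in $R$ and $x_0$.*

*Proof idea.* One run of a repeated batch multiplies the squared norm of the averaged iterate by about $1+\Delta/d$ in expectation. A corrected norm turns this into a positive logarithmic drift from every nonzero state. Optional stopping then gives the mean (Appendix C).

**An interior minimum.** Take $\beta>1/2$ and $a_*<hL<2(1-\beta)$, and let $d$ be large. Every batch of (3) is stable on its own. By Corollary 3 and Proposition 4, the mean exit time from a small start is infinite under iid sampling and under sufficiently long persistence. By Theorem 5 it is finite at $p=1-\lambda_*$.

For example, let $\beta=0.9$ and $hL=0.1$. The mean is infinite at echo counts 1 and 50. At echo count 4 its leading term is about $7.4\,d\log(R/\|x_0\|)$. For $\beta\le1/2$, no pool with $hL<2(1-\beta)$ can be destabilized by persistence.

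## 6 Related work

**Linear stability of SGD.** Wu et al. (2018) and Ma and Ying (2021) developed the second-moment approach. Mulayoff and Michaeli (2024) obtained the exact threshold without momentum from a symmetric eigenproblem, which Theorem 1 extends. Momentum is treated under spectral assumptions by Velikanov et al. (2023), and in outer Nesterov steps by Sharma et al. (2026). Andreyev et al. (2026) observe curvature plateaus at $2(1-\beta)/h$ and $2(1+\beta)/h$, the two endpoints of our curve. These analyses do not address Markov samplers.

**Markovian sampling and echoing.** Convergence bounds for Markov-chain SGD are expressed through mixing times (Sun et al., 2018; Even, 2023). Fischetti et al. (2018) and Choi et al. (2019) proposed batch reuse to speed up training. Li (2026) proves a small-step mean-exit comparison for persistent sampling in one dimension, with component gradients that do not vanish. Our results concern finite steps at a common stationary point.

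**Randomly switched systems.** The second-moment operator used here is standard for Markov jump linear systems (Costa et al., 2005). Bourret et al. (1973) solved the moment equations of a scalar oscillator with telegraph frequency noise. Lawley et al. (2014) constructed stable linear systems that become unstable at intermediate switching rates, so that phenomenon itself is known. Combining quadratic constraints with multipliers, as in Appendix B, is a method from robust control (see Lessard et al., 2016). The cyclic example adapts the roots-of-unity construction of Goujaud et al. (2023). The new parts are the self-adjoint criterion, the weight $m(P)$ with its exact consequences, and the exit law.

## 7 Conclusion

For reversible samplers with nonnegative spectrum, one quadratic form decides the stability of heavy ball. For all reversible samplers, the operator $m(P)$ converts return probabilities into a stable step size. Under persistent sampling, the exact worst-case threshold has an interior minimum precisely when $\beta>1/2$, and that minimum produces a finite mean exit time between two infinite ones.

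**Limitations.** The theorems assume a common stationary point and do not cover reshuffling or deterministic echo counts. When $P$ has negative eigenvalues, necessity is proved only for orthogonal pools. The critical value $1/2$ concerns the worst case over pools, while an individual pool is governed by (2). We prove that an interior minimum occurs in least squares. We do not show that the same instability caused the network exits of Li (2026), which would require the Hessians of those networks and control of their nonlinear terms.

---

**Guide to the appendices.** Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 3 and gives the cyclic example. Appendix C proves the exit results. Throughout, $\gamma=1-\beta$.

## A Second moments and the exact criterion

### A.1 The second-moment operator

Put
$$
A_s=\begin{pmatrix}T_s&-\beta I\\ I&0\end{pmatrix},\qquad
\Sigma_n(s)=\frac1{\pi_s}\,\mathbb E\Big[\binom{x_n}{x_{n-1}}\binom{x_n}{x_{n-1}}^{\!\top}\mathbf 1_{\{S_n=s\}}\Big].
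$$
The Markov property and reversibility give $\Sigma_{n+1}=\mathcal T\Sigma_n$, where $\mathcal T\Sigma=P(A\Sigma A^\top)$. The possible initial families span all symmetric families. Hence (1) is stable exactly when the spectral radius $\varrho$ of $\mathcal T$ is below one.

A linear map that preserves a proper cone in finite dimension has its spectral radius as an eigenvalue (Berman and Plemmons, 1994, Chapter 1, Theorem 3.2). The map $\mathcal T$ preserves the cone of positive semidefinite families, and $\varrho$ is continuous in $T$. This gives the following principle.

**Continuation principle.** *If a continuous path of families $T$ starts at a stable one, and $\mathcal T$ has no nonzero fixed point anywhere on the path, then the whole path is stable.*

### A.2 Eliminating the lagged moments

For a symmetric family $X$, define
$$
Z=r(P)(TX)_+-r(P)^{-1}(TX)_-,\qquad \mathcal NX=(TZ)_+ . \tag{4}
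$$
For symmetric $X'$ we have $\langle X',\mathcal NX\rangle=\langle TX',Z\rangle$. Thus $\mathcal N$ is self-adjoint, and $\langle X,\mathcal NX\rangle$ is the left side of (2).

**Lemma 6.** *The operator $\mathcal T$ has a nonzero fixed point if and only if some symmetric $X\ne0$ satisfies*
$$
(I-\beta^2P^2)X=P\,\mathcal NX. \tag{5}
$$
*The same holds for $t\mathcal T$, $0<t\le1$, with $P$ replaced by $tP$ in (4) and (5).*

*Proof.* For $\Sigma=\begin{pmatrix}X&C\\C^\top&Y\end{pmatrix}$, the equation $\Sigma=\mathcal T\Sigma$ reads
$$
X=P\big[TXT-\beta(TC+C^\top T)+\beta^2Y\big],\qquad C=P[TX-\beta C^\top],\qquad Y=PX.
$$
The second equation is equivalent to $C_\pm=P(I\pm\beta P)^{-1}(TX)_\pm$. So $X$ determines $C$ and $Y$ linearly. Since $XT=(TX)_+-(TX)_-$, we obtain $XT-2\beta C=Z$. The first equation is therefore $X=P[(TZ)_++\beta^2PX]$, which is (5). The computation is unchanged for $tP$. ∎

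### A.3 Proof of Theorem 1

The operator $D=P(I-\beta^2P^2)^{-1}$ is positive semidefinite. Let $\sigma$ be the largest eigenvalue of $D^{1/2}\mathcal ND^{1/2}$. On the range of $P$, the inverse of $D$ is $P^\dagger-\beta^2P$, so (2) is equivalent to $\sigma<1$. Equation (5) says that $1$ is an eigenvalue of $D\mathcal N$, or equivalently of $D^{1/2}\mathcal ND^{1/2}$.

*Sufficiency.* Suppose $\sigma<1$ and replace $T$ by $\theta T$, $0\le\theta\le1$. This multiplies $\mathcal N$ by $\theta^2$, so by Lemma 6 there is no nonzero fixed point on the path. At $\theta=0$ the recursion is $x_{n+1}=-\beta x_{n-1}$, which is stable. The continuation principle gives stability at $\theta=1$.

*Necessity.* Let $\sigma(t)$ be the value of $\sigma$ with $tP$ in place of $P$. It is continuous on $[0,1]$ and $\sigma(0)=0$. If $\sigma(1)\ge1$, then $\sigma(t)=1$ for some $t\in(0,1]$. By Lemma 6, $1/t\ge1$ is an eigenvalue of $\mathcal T$, so (1) is not stable. ∎

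## B The step-size threshold

### B.1 Scalar identities

For $-1\le\lambda<1$, set
$$
b=(1+\beta)r-\gamma=\frac{2\beta(1-\lambda)}{1+\beta\lambda},\qquad
c=\frac{\lambda}{r(1-\lambda)(1-\beta^2\lambda)},
$$
and set $b(1)=c(1)=0$. Let $k=m+2\gamma(b+\gamma)c$. Clearing denominators gives
$$
m=r+b^2c\quad(\lambda\le1),\qquad
k+4\beta c=\frac{(1+\lambda)(1+\beta\lambda)(1+\beta^2\lambda)}{(1-\lambda)(1-\beta\lambda)(1-\beta^2\lambda)}\ge0\quad(\lambda<1). \tag{6}
$$
For $\lambda\ge0$ we have $c\ge0$, so $m\ge r\ge\gamma/(1+\beta)=m(1)$. For $\lambda<0$,
$$
m-\frac1r=\frac4{1-\beta^2\lambda}-\frac4{1-\beta\lambda}\ge0.
$$
On all of $[-1,1]$, therefore,
$$
m>0,\qquad mr\ge\frac{\gamma^2}{(1+\beta)^2}. \tag{7}
$$

### B.2 Proof of Theorem 2(a)

Put $G_s=hH_s$. For any family $N$, not necessarily symmetric, define
$$
\mathcal E(N)=2\gamma\langle N,GN\rangle-\langle GN,m(P)GN\rangle.
$$
Applying the definition of $\kappa_P$ to the columns of $G^{1/2}N$ gives $\mathcal E(N)\ge(2\gamma-h\kappa_P)\langle N,GN\rangle$. Under the hypothesis, $\mathcal E(N)\ge0$, with equality only if $GN=0$.

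Let $X$ solve (5), let $Z$ be as in (4), and put
$$
U=GX,\qquad W=GZ,\qquad F=W_++\gamma U_+.
$$
We show that $X=0$.

*Relations in each eigenspace.* Project all families onto an eigenspace of $P$ with eigenvalue $\lambda$, keeping the same letters. Since $TX=(1+\beta)X-U$, equations (4) and (5) give
$$
Z_+=r\big[(1+\beta)X-U_+\big],\qquad Z_-=U_-/r,\qquad
(1-\beta^2\lambda^2)X=\lambda\big[(1+\beta)Z_+-W_+\big].
$$
Substitute the first relation into the third, and use $(1+\beta\lambda)^2-\lambda(1+\beta)^2=(1-\lambda)(1-\beta^2\lambda)$. The result is
$$
r(1-\lambda)(1-\beta^2\lambda)X=-\lambda(bU_++F).
$$
Hence
$$
F=0\quad(\lambda=1),\qquad X=-c(bU_++F)\quad(\lambda\ne1). \tag{8}
$$
In both cases, by (6),
$$
Z_+=\gamma X-mU_+-bcF,\qquad \langle X,F\rangle=-c\langle bU_++F,F\rangle. \tag{9}
$$
Write $q=2\gamma\langle X,U_+\rangle-m\|U_+\|^2$. Expanding with (9) and $W_+=F-\gamma U_+$, all terms in $\langle U_+,F\rangle$ cancel and leave
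$$
\langle U_+,Z_+\rangle-\langle X,W_+\rangle=q+c\|F\|^2, \tag{10}
$$
$$
2\gamma\langle Z_+,W_+\rangle-m\|W_+\|^2=-\gamma^2q-k\|F\|^2. \tag{11}
$$
For the antisymmetric parts, completing the square gives
$$
2\gamma\langle Z_-,W_-\rangle-m\|W_-\|^2\le\frac{\gamma^2}{mr^2}\|U_-\|^2. \tag{12}
$$

*Summing over eigenspaces.* We have $\sum_\lambda q=\mathcal E(X)+\sum_\lambda m\|U_-\|^2$. Since each $G_s$ is symmetric, the full families satisfy $\langle U,Z\rangle=\langle X,W\rangle$. With (10), this yields
$$
\mathcal E(X)=-\sum_\lambda\Big[c\|F\|^2+\Big(m+\frac1r\Big)\|U_-\|^2\Big]. \tag{13}
$$
Summing (11) and (12) yields
$$
\mathcal E(Z)+\gamma^2\mathcal E(X)\le-\sum_\lambda\Big[k\|F\|^2+\gamma^2\Big(m-\frac1{mr^2}\Big)\|U_-\|^2\Big]. \tag{14}
$$
Add $4\beta$ times (13) to (14). Since $\gamma^2+4\beta=(1+\beta)^2$,
$$
\mathcal E(Z)+(1+\beta)^2\mathcal E(X)\le-\sum_\lambda\Big[(k+4\beta c)\|F\|^2+\Big(m+\frac1r\Big)\Big((1+\beta)^2-\frac{\gamma^2}{mr}\Big)\|U_-\|^2\Big].
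$$
The right side is nonpositive by (6), (7) and the first part of (8). Thus $\mathcal E(X)=\mathcal E(Z)=0$, so $U=W=F=0$.

By (8) and irreducibility, $X$ is a constant family. Averaging $GX=0$ gives $\bar HX=0$. As $\bar H$ is positive definite on $\mathcal K^\perp$, we conclude that $X=0$.

*Continuation.* The number $h\kappa_P$ is also the largest eigenvalue of $m(P)^{1/2}G\,m(P)^{1/2}$, so it is convex in $G$. Choose $\varepsilon>0$ with $\varepsilon\max_{[-1,1]}m<2\gamma$. Every family $\theta G+(1-\theta)\varepsilon I$, $0\le\theta\le1$, then satisfies the hypothesis and has positive definite mean. By the argument above and Lemma 6, there is no nonzero fixed point on this path.

At $\theta=0$ the recursion is deterministic heavy ball with $0<\varepsilon<2(1+\beta)$, which is stable. The continuation principle completes the proof. ∎

### B.3 Proof of Theorem 2(b)

Under orthogonality the matrix defining $\kappa_P$ is block diagonal. Hence $\kappa_P=\max_s m(P)_{ss}\|H_s\|$, which is the stated formula.

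Fix $s_0$ with $H_{s_0}\ne0$. A top eigenvector of $H_{s_0}$ is annihilated by the other Hessians. Along it, (1) is a scalar recursion with $G=aN$, where $a=h\|H_{s_0}\|$ and $N_s=\mathbf 1_{\{s=s_0\}}$.

If this recursion is stable, the series $\Sigma=\sum_{j\ge0}\mathcal T^jP\operatorname{diag}(N,0)$ converges to a positive semidefinite solution of
$$
\Sigma=P\big[A\Sigma A^\top+\operatorname{diag}(N,0)\big].
$$
The elimination in Lemma 6 now gives $(I-\beta^2P^2)X=P[TZ+N]$. Therefore (8) and (9) hold with $F=W+\gamma U-N$.

This $F$ vanishes outside $s_0$ and has mean zero by (8), so $F=0$. Then (9) gives $Z=\gamma X-m(P)U$. Evaluating $F=0$ at $s_0$ yields
$$
1=aX_{s_0}\big(2\gamma-a\,m(P)_{s_0s_0}\big).
$$
Since $X_{s_0}\ge0$, it follows that $a\,m(P)_{s_0s_0}<2\gamma$. ∎

### B.4 Proof of Corollary 3

We have $\kappa_P\le L\max_{\lambda\in\operatorname{spec}P}m(\lambda)$, and $m(1-p)\ge m(1)$ by Appendix B.1. This proves the stability claims in (a).

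For sharpness, take $J$ equally likely examples with orthogonal Hessians of norm $L$. Persistent sampling has
$$
m(P)_{ss}=(1-1/J)\,m(1-p)+m(1)/J.
$$
By Theorem 2(b), any $hL>a_\beta(1-p)$ is unstable for large $J$.

For $\beta=0$ we have $m\equiv1$. For $\beta>0$, the derivative $m'(\lambda)$ has the sign of
$$
\sqrt{2\beta}\,(1-\beta\lambda)-(1-\beta^2\lambda)=\beta\big(\sqrt{2\beta}-\beta\big)(\lambda_*-\lambda).
$$
If $\beta\le1/2$, then $\lambda_*\le0$, which proves (b).

If $\beta>1/2$, then $\lambda_*>0$, and $\lambda_*<1$ because $m(1)<m(0)$. So $\lambda_*$ maximizes $m$ on all of $[-1,1]$. Substitution gives $m(\lambda_*)=(2-\sqrt{2\beta})^2/\gamma-1$, and hence the value $a_*$. By (a), every reversible sampler is stable for $hL<a_*$, and persistent sampling with $p=1-\lambda_*$ shows that this constant is sharp. Finally,
$$
m(\lambda)-1=\frac{2\beta\lambda\,(2\beta-1-\beta^2\lambda)}{(1-\beta\lambda)(1-\beta^2\lambda)}
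$$
is positive at $\lambda=1-p$ exactly when $\gamma^2/\beta^2<p<1$. ∎

### B.5 A cyclic order

Identify $\mathbb R^2$ with $\mathbb C$. Put $\zeta=\rho e^{2\pi i/J}$ and $\mu=-(\zeta-1)(\zeta-\beta)/\zeta$. Then
$$
\frac1\mu=\frac1\gamma\Big(\frac\beta{\zeta-\beta}-\frac1{\zeta-1}\Big).
$$
At $\rho=1$ we have $\operatorname{Re}\frac1{\zeta-1}=-\frac12$, so $\operatorname{Re}(1/\mu)\to(1+\beta)/(2\gamma^2)$ as $J\to\infty$.

Given $hL>2\gamma^2/(1+\beta)$, choose $J$ large and then $\rho>1$ close to one, so that $a'=1/\operatorname{Re}(1/\mu)$ lies in $(0,hL)$. Let $hH_n$ be $a'$ times the orthogonal projection onto the line $\mathbb R\mu\zeta^n$. These matrices have period $J$ and satisfy $hH_n\zeta^n=\mu\zeta^n$. Thus $x_n=\zeta^n$ is an exponentially growing solution of (1) under the cyclic order.

## C Exit times

### C.1 Proof of Proposition 4

It suffices to treat small $R$ and starts with $\|x_0\|,\|x_{-1}\|\le R/2$. Write $x=x^\parallel+x^\perp$ according to $\mathcal K\oplus\mathcal K^\perp$. Near zero the manifold is a graph $x^\perp=\psi(x^\parallel)$, with $\psi\in C^1$, $\psi(0)=0$ and $D\psi(0)=0$.

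Put $y(x)=x^\perp-\psi(x^\parallel)$. The point $x-y(x)$ lies on the manifold, so
$$
\nabla f_s(w_*+x)=H_sy(x)+o(\|y(x)\|)\qquad(x\to0).
$$
Similarly, $y(x')-y(x)=(x'-x)^\perp+o(\|x'-x\|)$ as $x,x'\to0$. For $n<\tau$, the vector $\chi_n=(y(x_n),\,x_n-x_{n-1})$ therefore satisfies
$$
\|\chi_{n+1}-B_{S_n}\chi_n\|\le\epsilon(R)\|\chi_n\|,\qquad \epsilon(R)\to0\text{ as }R\to0.
$$
Here $B_s$ acts as (1) on the $\mathcal K^\perp$ components and multiplies the tangential increment by $\beta$.

This linear system is stable, so the quadratic forms
$$
V_s(\chi)=\sum_{j\ge0}\mathbb E\big[\|B_{S_{j-1}}\cdots B_{S_0}\chi\|^2\mid S_0=s\big]
$$
are finite and comparable to $\|\chi\|^2$. They satisfy $\sum_{s'}P_{ss'}V_{s'}(B_s\chi)=V_s(\chi)-\|\chi\|^2$. For small $R$ there is thus $\theta<1$ with
$$
\mathbb E\big[V_{S_{n+1}}(\chi_{n+1})\mid S_0,\dots,S_n\big]\le\theta V_{S_n}(\chi_n)\quad\text{on }\{\tau>n\}.
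$$
Hence $\mathbb E[\|\chi_n\|^2\mathbf 1_{\{\tau\ge n\}}]\le C\theta^n\|\chi_0\|^2$. By Minkowski's inequality, the path length $\ell=\sum_{1\le n\le\tau}\|x_n-x_{n-1}\|$ has $\mathbb E\ell^2\le C'\|\chi_0\|^2$. An exit requires $\ell\ge R/2$, so Markov's inequality proves the claim. ∎

### C.2 One run of a repeated batch

We now prove Theorem 5. Constants depend only on $\beta,a,p$.

Use the averaged iterate $z=x+v$, where $v=h\beta u/\gamma$ (Sebbouh et al., 2021), and write $\xi=(z,v)$. One update with batch $e$ acts on the component of $\xi$ along $e$, and on each orthogonal component, by
$$
M=\begin{pmatrix}1-\eta&\eta\\-\beta\eta&\beta+\beta\eta\end{pmatrix}
\qquad\text{and}\qquad
M_0=\begin{pmatrix}1&0\\0&\beta\end{pmatrix},
$$
respectively. The matrix $M$ has trace $T=1+\beta-a$ and determinant $\beta$. Since $0<a<2(1+\beta)$, its eigenvalues lie in the open unit disk. Thus $\|M^j\|\le C$ and $\|M^{-j}\|\le C\beta^{-j}$.

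The runs between refreshes are iid. Each has a uniform direction $e$ and an independent length $K$ with $\mathbb P(K=j)=p\lambda^{j-1}$. Let $(\alpha_j,\delta_j)$ be the first row of $M^j$.

**Lemma 7.** $\mathbb E\alpha_K^2=1+\Delta$.

*Proof.* We have $\alpha_0=1$, $\alpha_1=1-\eta$ and $\alpha_{j+1}=T\alpha_j-\beta\alpha_{j-1}$. Induction gives
$$
\alpha_{j+1}^2-T\alpha_{j+1}\alpha_j+\beta\alpha_j^2=\beta^{j+1}\eta^2.
$$
Put $A=\sum_{j\ge0}\lambda^j\alpha_{j+1}^2$ and $B=\sum_{j\ge0}\lambda^j\alpha_{j+1}\alpha_j$. The recurrence and the last identity yield
$$
(1+\beta\lambda)B=\alpha_1+\lambda TA,\qquad (1+\beta\lambda)A-TB+\beta=\frac{\beta\eta^2}{1-\beta\lambda}.
$$
Eliminating $B$ gives
$$
\big[p(1-\beta^2\lambda)+\lambda a(2+2\beta-a)\big]A=1-\beta^2\lambda-2\eta+(\gamma+\beta/r)\eta^2.
$$
The claim follows from $\mathbb E\alpha_K^2=pA$, $a=\gamma\eta$ and the identity $p(\gamma+\beta/r)+\lambda\gamma^2=(1-\beta^2\lambda)m$. ∎

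A positive semidefinite form $Q$ on $\mathbb R^2$ extends to $\xi$ by summing over the $d$ coordinates. Put $\xi_e=(e^\top z,e^\top v)$. The state $\xi'$ after one run satisfies
$$
Q(\xi')=Q(M_0^K\xi)-Q(M_0^K\xi_e)+Q(M^K\xi_e). \tag{15}
$$
For $w\in\mathbb R^d$, random signs give $\mathbb E(e^\top w)^2=\|w\|^2/d$ and $\mathbb E(e^\top w)^4\le3\|w\|^4/d^2$. Writing $Q$ as a sum of two squares, we obtain
$$
\mathbb E_eQ(\xi_e)=Q(\xi)/d,\qquad \mathbb E_eQ(\xi_e)^2\le3Q(\xi)^2/d^2. \tag{16}
$$

### C.3 A uniform logarithmic drift

Set
$$
\omega=\frac{\mathbb E[\alpha_K\delta_K]}{1-\mathbb E\beta^K},\qquad Q(\xi)=\Big\|z+\frac\omega d\,v\Big\|^2+\frac{\|v\|^2}{d^2}.
$$
This form satisfies $\|\xi\|^2/(Cd^2)\le Q(\xi)\le C\|\xi\|^2$.

**Lemma 8.** *As $d\to\infty$, uniformly over $\xi\ne0$,*
$$
\mathbb E\log\frac{Q(\xi')}{Q(\xi)}\ge\frac{\Delta-o(1)}d .
$$

*Proof.* Normalize $Q(\xi)=1$ and put $t=\|v\|$. Then $t\le d$ and $\|z\|\le C$. Define
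$$
n_K=Q(M_0^K\xi),\qquad w_K=Q(M^K\xi)/n_K.
$$
In the coordinates $(z,v/d)$, the form $Q$ is positive definite and independent of $d$, and $M_0$ is unchanged. Hence $C^{-1}\beta^{2K}\le n_K\le C$ and $|n_K-1|\le Ct/d$. The second bound for small $t/d$, and the first otherwise, give
$$
\log n_K\ge-CKt/d. \tag{17}
$$

*Averaging over the direction.* Put $Y_1=Q(M_0^K\xi_e)/n_K$ and $Y_2=Q(M^K\xi_e)/n_K$. By (15),
$$
Q(\xi')=n_K(1+Y_2)\Big(1-\frac{Y_1}{1+Y_2}\Big).
$$
The last factor is at least $1-Y_1$. It is also at least $\beta^{2K}/(Cd^4)$, because $Q(\xi')\ge\beta^{2K}/(Cd^2)$ and $n_K(1+Y_2)\le Cd^2$. Use the first bound when $Y_1\le1/2$ and the second otherwise. The logarithm of the factor is then at least $-Y_1-C(K+\log d)Y_1^2$. By (16), its expectation is at least $-(1+o(1))/d$.

The function $\varphi(y)=\log(1+y)/y$ is convex and decreasing. Jensen's inequality under the law weighted by $Y_2$, followed by (16), gives
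$$
\mathbb E_e\log(1+Y_2)\ge(\mathbb E_eY_2)\,\varphi\Big(\frac{\mathbb E_eY_2^2}{\mathbb E_eY_2}\Big)\ge\frac13\log\Big(1+\frac{3w_K}d\Big).
$$
Altogether,
$$
\mathbb E\log Q(\xi')\ge\mathbb E\log n_K+\frac13\,\mathbb E\log\Big(1+\frac{3w_K}d\Big)-\frac{1+o(1)}d. \tag{18}
$$

*Large velocity.* Since $\delta_1=\eta>0$, there are $c_1,t_1>0$ with $3w_1\ge c_1t^2$ for $t\ge t_1$ and large $d$. Keep only $K=1$ in the middle term of (18), and use (17). This gives a constant $C_1$ with
$$
\mathbb E\log Q(\xi')\ge\frac p3\log\Big(1+\frac{c_1t^2}d\Big)-\frac{C_1t+2}d .
$$
Choose $t_0\ge\max(1,t_1)$ such that $\frac p3\log(1+c_1t_0)\ge C_2:=C_1+2+\Delta$, and suppose $t\ge t_0$.

If $t^2/d\ge t_0$, the first term is at least $C_2\ge C_2t/d$. Otherwise, by concavity, it is at least $C_2t^2/(t_0d)\ge C_2t/d$. In both cases the drift is at least $\Delta/d$.

*Bounded velocity.* If $t\le t_0$, then $\|z\|^2=1+O(1/d)$ and, uniformly in $K$,
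$$
n_K=1-\frac{2\omega}d(1-\beta^K)z^\top v+O(d^{-2}),\qquad w_K=\|\alpha_Kz+\delta_Kv\|^2+O(1/d).
$$
The terms in $z^\top v$ cancel in (18) by the choice of $\omega$. What remains is
$$
\frac{\mathbb E\alpha_K^2-1+t^2\,\mathbb E\delta_K^2-o(1)}d\ge\frac{\Delta-o(1)}d ,
$$
by Lemma 7. ∎

### C.4 Proof of Theorem 5

Let $\xi^{(j)}$ be the state after $j$ runs, continuing the linear recursion past exit. Let $\nu$ be the index of the run during which exit occurs.

*Upper bound.* For $j<\nu$ the last two positions lie in the ball, so $\|\xi^{(j)}\|\le CR$. One run increases the norm by at most a constant factor. Thus $Q(\xi^{(j)})\le CR^2$ for all $j\le\nu$, while $Q(\xi^{(0)})=\|x_0\|^2$.

The increments of $\log Q$ are bounded in absolute value by $C(K+\log d)$, so they are integrable. Lemma 8 and optional stopping at $\nu\wedge j$ give
$$
\frac{\Delta-o(1)}d\,\mathbb E(\nu\wedge j)\le2\log\frac R{\|x_0\|}+C.
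$$
Let $j\to\infty$. Wald's identity gives $\mathbb E\tau\le\mathbb E\nu/p$, which proves finiteness and the upper bound.

*Lower bound.* Use $\widetilde Q(\xi)=\|z\|^2+d^{-1/2}\|v\|^2$. By (15), (16) and Lemma 7,
$$
\mathbb E\widetilde Q(\xi')\le\Big(1+\frac{\Delta+Cd^{-1/2}}d\Big)\|z\|^2+\beta^2d^{-1/2}\|v\|^2+\frac Cd\big(\|z\|\|v\|+\|v\|^2\big).
$$
Since $\|z\|\|v\|\le d^{-1/4}\|z\|^2+d^{1/4}\|v\|^2$, the right side is at most $\big(1+(\Delta+o(1))/d\big)\widetilde Q(\xi)$. By Jensen's inequality, $\log\widetilde Q$ has drift at most $(\Delta+o(1))/d$.

An exit during run $\nu$ requires $\|\xi^{(\nu-1)}\|\ge R/C$. Hence $\widetilde Q(\xi^{(\nu-1)})\ge R^2/(C^2\sqrt d)$. Let $\nu'\le\nu-1$ be the first index at which $\widetilde Q$ is at least this level.

The stopping time $\nu'$ is integrable, and the absolute increments of $\log\widetilde Q$ have bounded conditional means. Optional stopping gives
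$$
\frac{\Delta+o(1)}d\,\mathbb E\nu'\ge2\log\frac R{\|x_0\|}-C\log d.
$$
The first $\nu'$ runs end before exit, so Wald's identity gives $\mathbb E\tau\ge\mathbb E\nu'/p$. This proves the lower bound. ∎
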